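# Delay-universal streaming can be less reliable than block coding for distributed sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Draper and Sahai showed that sequential random binning achieves a positive error exponent with delay inside the Slepian-Wolf region. Their exponent is sometimes smaller than the random-coding exponent of block codes. This paper asks whether the loss is real. We consider iid finite-alphabet sources, the joint error probability, and codes that serve all delays at once.

We find the exact exponent of sequential random binning for any number of encoders, provided that no source is a function of the others and the side information. It is the block formula with an ordering constraint on the Gallager parameters. A universal decoder attains it, and it can exceed the earlier exponent by any factor.

The remaining loss cannot in general be removed by better codes. For a class of symmetric sources with decoder side information, the new exponent is optimal among all codes whenever it is below the block random-coding exponent. For two encoders without side information, we construct large-alphabet sources whose block exponent is at least $L-1$ while every delay-universal code has exponent $O(\log L)$.

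## I. Introduction

The reliability of a source code can be measured against block length or against end-to-end delay. In the first view, the encoders see all their symbols before sending anything. In the second, symbols arrive in real time, bits leave at a steady rate, and the decoder estimates the symbols that are at least $\Delta$ steps old. With one encoder, random coding loses nothing in the second view: sequential binning achieves the block random-coding exponent, with or without decoder side information [2]. Without side information, an encoder with a buffer can do much better [7].

The separate encoders of Slepian and Wolf [1] behave differently. Chang, Draper and Sahai [2] obtained an exponent with an extra minimization over a parameter $\gamma$, because two decoded streams may leave the truth at different times. The result can be below the block exponent. The same minimization reappears in the moderate deviations constant of Zhou, Tan and Motani [8]. Both results are lower bounds, which raises the question:

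> Is the loss due to the analysis, to the binning scheme, or to streaming itself?

The answer depends on when the sources misbehave. Suppose that they behave well for a while and then exceed the sum rate. The old symbols were already protected before the trouble began, and a suitable decoder keeps that protection. This part of the loss in [2] can be removed by changing the decoder alone.

Now reverse the order. For a while, source $x$ outruns its link and the link of source $y$ has little to carry. Then both return to normal. A block code would spend the idle bits of encoder $y$ on later symbols, but a causal encoder cannot. The backlog of $x$ is then cleared only by the margin in the *sum* rate, which may be tiny. We show that this part of the loss is real for sequential binning, and that for some sources it is real for every code.

Upper bounds with delay go back to Pinsker's feed-forward argument [5], as developed in [6] and [7]. Those bounds treat a single encoder, where the block random-coding exponent is achievable. The two-encoder bounds of [9] concern encoders that see the whole source in advance. We know of no earlier example in which every streaming code falls short of the block random-coding exponent.

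### A. Practical motivation

Cameras or sensors with overlapping coverage often take turns holding the useful data. Their total entropy may be steady while its division among them fluctuates. A block analysis then suggests that a small margin in the sum rate is enough. Our examples show that this can be very misleading for a streaming system.

### B. Outline

Section II fixes notation. Section III reviews the known exponents and states the results, and Section IV gives examples. Section V analyzes the new decoder. Section VI proves the matching upper bounds, and Section VII treats two encoders without side information. The appendix proves a lemma about the exponent formula.

## II. Notation

Logarithms are in base 2. There are $m$ encoders. At time $i$ the source produces $Z_i=(\mathbf X_i,W_i)$, where $\mathbf X_i=(X_{1,i},\dots,X_{m,i})$. Encoder $j$ sees $X_{j,i}$. The decoder sees the side information $W_i$, which may be constant. The letters $Z_i$ are iid with distribution $P$ on a finite alphabet $\mathcal Z$. We write $Z^n$ for a prefix, and $Z_i^n$ or $Z_{\mathcal I}$ for the letters in an interval.

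The letters $S$ and $T$ denote nonempty sets of encoders. For a distribution $Q$ on $\mathcal Z$, put
$$R_S=\sum_{j\in S}R_j,\qquad H_Q(S)=H_Q(X_S\mid X_{S^c},W).$$
The rates are *interior* if $R_S>H_P(S)$ for every $S$. When $m=2$ we call the sources $X,Y$, and label the three sets $x|y$, $y|x$ and $xy$ as in [2]. We use the standard bounds on types [4].

## III. Main Results

### A. Block coding exponents

The Gallager function of a set $S$ is
$$E_S(\rho)=\rho R_S-\log\sum_{x_{S^c},w}\Big(\sum_{x_S}P(\mathbf x,w)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad 0\le\rho\le1 .$$
Its tilted distribution is
$$Q_{S,\rho}(\mathbf x,w)\ \propto\ P(\mathbf x,w)^{\frac1{1+\rho}}\Big(\sum_{x'_S}P(x'_S,x_{S^c},w)^{\frac1{1+\rho}}\Big)^{\rho},$$
which has the same support as $P$.

We need the following standard facts, found in the appendix of [2] when $(X_{S^c},W)$ is taken as the side information. The function $E_S$ is smooth and concave, $E_S(0)=0$, and
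$$E_S(\rho)=\min_Q\ \big\{D(Q\|P)+\rho\,[R_S-H_Q(S)]\big\},\tag{1}$$
$$E_S'(\rho)=R_S-H_{Q_{S,\rho}}(S),\qquad D(Q_{S,\rho}\|P)=E_S(\rho)-\rho E_S'(\rho).\tag{2}$$

**Theorem 1 ([3], [4]).** *At interior rates, random binning of blocks achieves the exponent*
$$E_{\rm blk}=\min_S\ \max_{0\le\rho\le1}E_S(\rho)>0$$
*with respect to block length.*

The best block codes do at least this well. So a gap below $E_{\rm blk}$ is also a gap below the optimal block exponent.

### B. Streaming codes

**Definition 1.** In a *streaming code*, encoder $j$ sends a predetermined number of bits at each time. These bits depend on its symbols so far and on common randomness $\omega$, which is independent of the source. It has rate $R_j$ if the number of bits in any $t$ consecutive steps is within a constant $c$ of $tR_j$.

At time $n$ the decoder estimates $\mathbf X^n$ from $\omega$, $W^n$ and the bits $M^n$ received so far. Let $P_e(n,\Delta)$ be the probability that this estimate is wrong somewhere in $\mathbf X^{n-\Delta}$. The *exponent* of the code is
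$$\liminf_{\Delta\to\infty}\ -\frac1\Delta\log\ \limsup_{n\to\infty}P_e(n,\Delta).\tag{3}$$
Let $E^*$ be the supremum of (3) over all streaming codes with the given rates.

As in [2], the encoders do not depend on $\Delta$. Such codes are called delay-universal, or anytime.

**Definition 2.** In *sequential random binning*, each encoder labels every node of the tree of its possible source prefixes with independent fair bits. At each time it sends the label of the node it has reached. The labels of different encoders are independent, and together they form $\omega$.

**Theorem 2 ([2], Theorems 6–8).** *For two encoders without side information and interior rates, sequential random binning achieves*
$$E_{\rm CDS}=\min_{S\in\{x|y,\ y|x\}}\ \min_{0\le\gamma\le1}\ \max_{0\le\rho\le1}\ \big[\gamma E_S(\rho)+(1-\gamma)E_{xy}(\rho)\big].$$

### C. The exact exponent of sequential random binning

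Call a family $(\rho_S)$ of numbers in $[0,1]$ *ordered* if $\rho_T\le\rho_S$ whenever $S\subseteq T$. Define
$$E_{\rm seq}=\max_{(\rho_S)\ \rm ordered}\ \min_S E_S(\rho_S).\tag{4}$$
Clearly $E_{\rm seq}\le E_{\rm blk}$. At interior rates $E_{\rm seq}>0$, as one sees by taking all $\rho_S$ equal and small.

**Theorem 3.** *Use sequential random binning at interior rates.*

*(i) There is a decoder, depending on neither $P$ nor $\Delta$, with the following property. For every $E<E_{\rm seq}$ there is a constant $K$ such that $P_e(n,\Delta)\le K2^{-\Delta E}$ for all $n$ and $\Delta$.*

*(ii) Suppose that $H_P(\{j\})>0$ for every $j$, or that $E_{\rm seq}<E_{\rm blk}$. Then no decoder has an exponent above $E_{\rm seq}$.*

Only pairs of nested sets matter in (4). For $S\subseteq T$ let
$$F_{S,T}=\max_{0\le\rho\le\sigma\le1}\min\{E_S(\sigma),E_T(\rho)\}.$$
A *crossing* of $(S,T)$ is a point $\rho\in(0,1)$ at which
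$$E_S(\rho)=E_T(\rho),\qquad E_S'(\rho)<0<E_T'(\rho).\tag{5}$$
The following lemma is proved in the appendix.

**Lemma 1.** *We have $E_{\rm seq}=\min_{S\subseteq T}F_{S,T}$. If $(S,T)$ has a crossing $\rho$, then $F_{S,T}=E_S(\rho)$. Otherwise $F_{S,T}=\min\{\max E_S,\max E_T\}$.*

*Remark:* For two encoders, all three exponents have the form
$$\min_{S\in\{x|y,\ y|x\}}\ \max_{\rho,\sigma}\ \min\{E_S(\sigma),E_{xy}(\rho)\}.$$
For $E_{\rm blk}$ the two parameters are free. For $E_{\rm CDS}$ they are equal, by the minimax theorem. For $E_{\rm seq}$ they satisfy $\rho\le\sigma$. Hence $E_{\rm CDS}\le E_{\rm seq}\le E_{\rm blk}$.

**Corollary 1.** *Consider two encoders without side information. Let $\phi_y(\rho)$ be the Rényi entropy of order $1/(1+\rho)$ of the $Y$-marginal of $Q_{x|y,\rho}$, and define $\phi_x$ symmetrically. If both functions are nondecreasing on $(0,1)$, then $E_{\rm seq}=E_{\rm blk}$ at all interior rates.*

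*Proof:* Substitution gives $E_{xy}(\rho)-E_{x|y}(\rho)=\rho\,[R_y-\phi_y(\rho)]$. At a crossing this difference vanishes and has positive derivative, which forces $\phi_y'(\rho)<0$. The other pair is symmetric. So there is no crossing, and Lemma 1 applies. ∎

### D. Optimal streaming codes with decoder side information

Call $P$ *blind* if every $Q_{S,\rho}$ has the same $\mathbf X$-marginal as $P$. The encoders then cannot detect the tilted behavior, even together.

For example, suppose that a group permutes each of the $m+1$ alphabets separately, preserves $P$, and acts transitively on the support of $\mathbf X$. The group also preserves each $Q_{S,\rho}$. All the $\mathbf X$-marginals are then uniform on that support, so $P$ is blind.

**Theorem 4.** *If $P$ is blind, the rates are interior, and $E_{\rm seq}<E_{\rm blk}$, then*
$$E^*=E_{\rm seq}<E_{\rm blk}.$$

*Remark:* Example 2 gives one pair of binary sources with side information for which $E^*/E_{\rm blk}$ takes every value in $(0,1)$ as the rates vary.

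### E. Two encoders without side information

Without side information, a blind source has linear Gallager functions and no crossing. So Theorem 4 says nothing about the original setting of [2]. There the encoders can notice atypical behavior and react to it. The gap can nevertheless be very large.

**Theorem 5.** *For every integer $L\ge4$ there are two sources, on alphabets of size $2^{O(L^2)}$ and without side information, and interior rates such that*
$$E_{\rm blk}\ge L-1,\qquad E^*\le\frac{L}{L-1}\,(3\log L+16).$$

*Remark:* Theorems 4 and 5 depend on one code serving all delays. Encoders that are told $\Delta$ can use blocks of length $\Delta/2$ and attain $E_{\rm blk}/2$.

## IV. Numerical Results

### A. Example 1: losses that the decoder can remove

Let $X$ be a fair bit and $Y$ an independent bit that is biased but not constant. Then $E_{xy}=E_{x|y}+E_{y|x}$. The tilted marginals in Corollary 1 are $P_Y$ and $P_X$, and Rényi entropy grows as its order falls. Hence $E_{\rm seq}=E_{\rm blk}$.

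Fix $r\in(0,1)$. Let $R_x=1+\delta$ with $\delta>0$, and let $R_y$ be the Rényi entropy of $Y$ of order $1/(1+r)$. Then $E_{x|y}(\rho)=\rho\delta$, while $E_{y|x}(r)=0$ and $E_{y|x}'(r)<0$. For small $\delta$, the concave function $\min\{E_{x|y},E_{xy}\}$ peaks at $r$. Therefore
$$E_{\rm CDS}\le r\delta,\qquad E_{\rm seq}=E_{\rm blk}=\delta .$$
Thus Theorem 3 can improve on Theorem 2 by any factor.

Next take the non-symmetric source of [2], with $P(0,0)=0.1$, $P(0,1)=P(1,0)=0.05$ and $P(1,1)=0.8$. The tilted $Y$-marginal is proportional to
$$a_y(\rho)=\Big(\sum_xP(x,y)^{\frac1{1+\rho}}\Big)^{1+\rho}.$$
The derivative of $\log a_y$ is the entropy of a bit with odds $2^{1/(1+\rho)}$ for $y=0$, and with odds $16^{1/(1+\rho)}$ for $y=1$. So $a_0/a_1$ increases, from about $0.176$ at $\rho=0$ to about $0.233$ at $\rho=1$.

The marginal moves toward uniform while the order falls, so $\phi_y=\phi_x$ increases. The plots in [2] show streaming losses for the individual streams of this source. For the joint error probability, Corollary 1 shows that there is no loss at any interior rate.

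### B. Example 2: a loss that no code can remove

Let $X$ and $Y$ be independent fair bits. According to a fair coin that only it observes, the decoder is shown either $X\oplus Y$ or $Y$. Flipping $X$ or $Y$, and adjusting $W$ to match, preserves $P$. So the source is blind. With $\lambda(\rho)=\log\frac{1+2^\rho}{2}$,
$$E_{x|y}(\rho)=\rho R_x-\lambda(\rho),\qquad E_{y|x}(\rho)=\rho R_y,\qquad E_{xy}(\rho)=\rho(R_x+R_y-1).$$

Fix $r\in(0,1)$ and put $R_0=\lambda(r)/r$. Strict convexity of $\lambda$ gives $\frac12<R_0<\lambda'(r)<1$. Take $R_x=R_0+\delta$ and $R_y=1-R_0$ with $\delta>0$.

The maxima of $E_{x|y}$ and $E_{y|x}$ stay bounded away from zero as $\delta\to0$. Moreover $r$ is a crossing of $(x|y,\,xy)$ whenever $\delta<\lambda'(r)-R_0$, and the other pair has no crossing. Lemma 1 and Theorem 4 give, for all small $\delta$,
$$E_{\rm blk}=\delta,\qquad E^*=r\delta .$$

For instance, $r=\frac12$ and $\delta=0.005$ give $(R_x,R_y)\approx(0.548,0.457)$, with $E_{\rm blk}=0.005$ and $E^*=0.0025$. In the dominant error event, the decoder is shown $Y$ about 59% of the time during the first 12% of the delay. The source is typical for the remaining 88%.

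## V. Universal decoding for sequential random binning

This section proves Theorem 3(i). We keep the pairwise scoring procedure of [2] and change the statistic by which two sequences are compared.

### A. The decoder

At time $n$, a *candidate* is a sequence $\mathbf x^n$ that reproduces all received bits. Two distinct sequences have a *pattern* $\ell=(l_1,\dots,l_m)$. Here $l_j$ is the first time at which their $j$th components differ, or $n+1$ if they never do. Let $l=\min_j l_j$.

The set $\{j:l_j\le i\}$ grows with $i$. It splits $[l,n]$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_h$, with $h\le m$, on which it equals $S_1\subsetneq\dots\subsetneq S_h$. If $Q_s$ is the joint type of $(\mathbf x^n,w^n)$ on $\mathcal I_s$, define
$$u_s=|\mathcal I_s|\,[R_{S_s}-H_{Q_s}(S_s)],\qquad \Phi_\ell(\mathbf x^n)=\max_{0\le g\le h}\ \sum_{s=1}^{g}u_s .$$
The weighted suffix entropy of [2] amounts to using only $g=h$. The maximum lets a sequence keep the best margin it had at the end of any interval.

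One candidate *challenges* another if its $\Phi_\ell$ is at least as large, where $\ell$ is the pattern of the two. The *score* of a candidate is the earliest time at which it differs from some challenger, or $n+1$ if it has none. The decoder outputs a candidate of largest score.

Suppose that the output first differs from the truth at time $l$. One of the two challenges the other, so one of them has score at most $l$. The score of the truth is no larger than that of the output, so it is at most $l$ in either case. Hence
$$P_e(n,\Delta)\le\sum_{\ell:\ l\le n-\Delta}p_n(\ell),\tag{6}$$
where $p_n(\ell)$ is the probability that the truth has a challenger with pattern $\ell$.

### B. Error analysis

**Lemma 2.** *With $t=n-l+1$,*
$$p_n(\ell)\le2^{mc}\,(t+1)^{2m|\mathcal Z|}\,2^{-tE_{\rm seq}}.$$

*Proof:* Fix the source realization. Fix also types $Q'_1,\dots,Q'_h$ for a competing sequence with pattern $\ell$. They determine its values $u'_s$ and $\Phi'$. Let $g$ attain the maximum in $\Phi'$.

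The competitor equals the truth before time $l$, and on $\mathcal I_s$ it equals the truth outside the components in $S_s$. So the number of possibilities for its prefix through $\mathcal I_g$ is at most
$$2^{\sum_{s\le g}|\mathcal I_s|H_{Q'_s}(S_s)}.$$
Such a prefix is off the true path of encoder $j$ from time $l_j$ on. It therefore reproduces the bits sent through $\mathcal I_g$ with probability at most
$$2^{mc-\sum_{s\le g}|\mathcal I_s|R_{S_s}}.$$
Thus a candidate with this pattern and these types exists with probability at most $2^{mc-\Phi'}$. This bound is trivially true when $g=0$.

There are at most $(t+1)^{m|\mathcal Z|}$ choices of types, and a challenger needs $\Phi'\ge\Phi_\ell(\mathbf X^n)$. Averaging over the source gives
$$p_n(\ell)\le2^{mc}(t+1)^{m|\mathcal Z|}\ \mathbb E\,2^{-\Phi_\ell(\mathbf X^n)}.$$

Let $(\rho_S)$ attain (4). Since $1\ge\rho_{S_1}\ge\dots\ge\rho_{S_h}\ge0$, the sum $\sum_s\rho_{S_s}u_s$ is a convex combination of the partial sums in $\Phi_\ell$. It is therefore at most $\Phi_\ell$. For the true sequence the $u_s$ are independent, and the type bounds with (1) give
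$$\mathbb E\,2^{-\rho_{S_s}u_s}\le(t+1)^{|\mathcal Z|}\,2^{-|\mathcal I_s|E_{S_s}(\rho_{S_s})}\le(t+1)^{|\mathcal Z|}\,2^{-|\mathcal I_s|E_{\rm seq}}.$$
Multiplying over $s$ proves the lemma. ∎

At most $(t+1)^m$ patterns share a given $t$. So (6) is bounded by a sum over $t>\Delta$ of a fixed polynomial in $t$ times $2^{-tE_{\rm seq}}$. This proves Theorem 3(i).

## VI. Upper bounds via feed-forward

This section proves Theorem 3(ii) and Theorem 4. Following [5]–[7], we give the decoder the true past. Let $\pi(i,n)$ be the smallest probability of error in estimating $\mathbf X_i$ from $(\mathbf X^{i-1},W^n,M^n,\omega)$.

Define $E_\pi$ by (3) with $\pi(n-\Delta,n)$ in place of $P_e(n,\Delta)$. It depends only on the encoders, and it bounds the exponent of every decoder.

### A. Two-phase error events

The arguments in [5]–[7] use one delay for all symbols. Here we decode all symbols of a window at the same final time, each with its own delay. This lets the source behave differently in two parts of the window.

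**Lemma 3.** *Let the rates be arbitrary. Let $S\subseteq T$, let $0<\gamma\le1$, and let $Q,Q'$ be distributions supported within the support of $P$, such that*
$$\gamma\,[H_Q(S)-R_S]+(1-\gamma)\,[H_{Q'}(T)-R_T]>0.\tag{7}$$
*Suppose that either (a) the encoders use sequential random binning, or (b) $Q$ and $Q'$ have the same $\mathbf X$-marginal as $P$. Then*
$$E_\pi\le\bar D:=\max\big\{D(Q'\|P),\ \gamma D(Q\|P)+(1-\gamma)D(Q'\|P)\big\}.$$

*Proof:* Suppose instead that $\bar D<E_1<E_2<E_\pi$. There is a $\Delta_0$ with the following property: for every $N$ we can choose $n>N$ so large that
$$\pi(n-\Delta,n)\le2^{-\Delta E_2}\qquad\text{for all }\Delta_0\le\Delta<N .$$

Split the window $(n-N,n]$ into its first $\lfloor\gamma N\rfloor$ steps $\mathcal I$ and the remainder $\mathcal J$. Under the law $\tilde P$, let the letters be independent, with distribution $P$ before the window, $Q$ on $\mathcal I$, and $Q'$ on $\mathcal J$. For $i$ in the window, let $\tilde P_i$ use $P$ before time $i$ and agree with $\tilde P$ from time $i$ on.

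*Step 1: the law of the past is irrelevant.* Let $\tilde\pi_i$ be the analogue of $\pi(i,n)$ under $\tilde P$. We claim that it has the same value under $\tilde P_i$.

In case (a), condition on any value of $Z^{i-1}$. The bits from time $i$ on are read from the subtrees below the known prefixes. These subtrees carry independent fair labels, and the other labels are independent of them and of $Z_i^n$. So the conditional error probability does not depend on the value of $Z^{i-1}$.

In case (b), $W^{i-1}$ is conditionally independent of $(\mathbf X^n,W_i^n,\omega)$ given $\mathbf X^{i-1}$, under both laws. The estimator may therefore discard it. The triple $(\mathbf X^n,W_i^n,\omega)$ determines $M^n$ and has the same distribution under both laws.

*Step 2: the window is nearly decodable.* Let $i=n-\Delta$ with $\Delta_0\le\Delta<N$. The log-likelihood ratio $\Lambda$ of $\tilde P_i$ to the true law is a sum of $\Delta+1$ independent terms, each with variance at most a constant $v$. At most a fraction $\gamma$ of any suffix of the window lies in $\mathcal I$. So the mean of $\Lambda$ under $\tilde P_i$ is at most $(\Delta+1)\bar D$.

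Use the estimator that is optimal for the true law. A change of measure and Chebyshev's inequality give
$$\begin{aligned}\tilde\pi_i&\le\tilde P_i[\Lambda>(\Delta+1)E_1]+2^{(\Delta+1)E_1}\pi(i,n)\\&\le\frac{v}{(\Delta+1)(E_1-\bar D)^2}+2^{E_1-\Delta(E_2-E_1)} .\end{aligned}$$
This tends to zero as $\Delta\to\infty$, uniformly in $N$. By the chain rule and Fano's inequality, the entropies under $\tilde P$ satisfy
$$H(\mathbf X_{\mathcal I\cup\mathcal J}\mid\mathbf X^{n-N},W^n,M^n,\omega)=\sum_{i=n-N+1}^nH(\mathbf X_i\mid\mathbf X^{i-1},W^n,M^n,\omega)=o(N).\tag{8}$$

*Step 3: there are too few bits.* Let $C$ consist of $\mathbf X^{n-N}$, $W^n$, $\omega$, the components outside $S$ on $\mathcal I$, and the components outside $T$ on $\mathcal J$. Then
$$H(\mathbf X_{\mathcal I\cup\mathcal J}\mid C)=|\mathcal I|H_Q(S)+|\mathcal J|H_{Q'}(T).$$
Because the encoders are causal and $S\subseteq T$, the variable $C$ determines every bit except those sent by $S$ during $\mathcal I$ and by $T$ during $\mathcal J$. Hence the left side of (8) is at least
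$$H(\mathbf X_{\mathcal I\cup\mathcal J}\mid C,M^n)\ge|\mathcal I|\,[H_Q(S)-R_S]+|\mathcal J|\,[H_{Q'}(T)-R_T]-2mc .$$
By (7) this grows linearly in $N$, contradicting (8). ∎

### B. The case $E_{\rm seq}<E_{\rm blk}$

By Lemma 1, some pair $S\subsetneq T$ has a crossing $\rho$ with $E_S(\rho)=E_T(\rho)=E_{\rm seq}$. Take $Q=Q_{S,\rho}$ and $Q'=Q_{T,\rho}$, and put
$$s(\gamma)=\gamma E_S'(\rho)+(1-\gamma)E_T'(\rho).$$
By (5), $s$ vanishes at some $\gamma_0\in(0,1)$ and is negative for $\gamma>\gamma_0$. By (2), condition (7) says exactly that $s(\gamma)<0$. Also by (2),
$$D(Q'\|P)=E_{\rm seq}-\rho E_T'(\rho)<E_{\rm seq},$$
$$\gamma D(Q\|P)+(1-\gamma)D(Q'\|P)=E_{\rm seq}-\rho\,s(\gamma).$$

Letting $\gamma\downarrow\gamma_0$ in Lemma 3 gives $E_\pi\le E_{\rm seq}$. Case (a) proves Theorem 3(ii) when $E_{\rm seq}<E_{\rm blk}$. Case (b) applies to every code for a blind source. Together with Theorem 3(i), it proves Theorem 4.

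### C. The case $E_{\rm seq}=E_{\rm blk}$

It remains to show that sequential random binning has $E_\pi\le E_{\rm blk}$ when every $H_P(\{j\})$ is positive. We do this by lowering the rates until Lemma 3 applies.

**Lemma 4.** *Delete a predetermined set of output bits from a sequential random binning code, $b$ of them during $[i,n]$. If $\pi'$ refers to the resulting code, then $\pi'(i,n)\le2^{b+1}\pi(i,n)$.*

*Proof:* Condition on $(\mathbf X^{i-1},W^n)$, and let $\mu$ be the conditional law of $\mathbf X_i^n$. For two continuations in its support, write $\mathbf x\sim\mathbf x'$ if they produce the same bits. Let $[\mathbf x]$ be the class of $\mathbf x$. An estimator that samples from the posterior has error probability
$$\kappa=\mathbb E\sum_{\mathbf x,\mathbf x':\ \mathbf x_i\ne\mathbf x'_i}\frac{\mu(\mathbf x)\mu(\mathbf x')\,\mathbf 1\{\mathbf x\sim\mathbf x'\}}{\mu([\mathbf x])}.$$
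Every probability vector $p$ satisfies the standard inequalities $1-\max p\le1-\sum p^2\le2(1-\max p)$. Hence $\pi\le\kappa\le2\pi$, and likewise for the new code.

Deleting bits can only enlarge the classes in the denominator. Given the retained labels, two continuations that agree on the retained bits also agree on the deleted bits with probability at least $2^{-b}$. So $\kappa\ge2^{-b}\kappa'$, and $\pi'\le\kappa'\le2^b\kappa\le2^{b+1}\pi$. ∎

Choose $S$ with $\max E_S=E_{\rm blk}$, and let $\rho$ be a maximizer. Put $Q=Q_{S,\rho}$ and $d=E_S'(\rho)$. Since $E_S'(0)>0$, we have $d\ge0$, and $d=0$ unless $\rho=1$. By (2),
$$E_{\rm blk}=D(Q\|P)+d,\qquad H_Q(S)=R_S-d .$$
Since $Q$ and $P$ have the same support, $H_Q(S)\ge H_Q(\{j\})>0$ for $j\in S$.

Let $0<\eta<H_Q(S)$ and $\theta=(H_Q(S)-\eta)/R_S$. In each stream of $S$, keep the $t$th bit only if $\lfloor\theta t\rfloor>\lfloor\theta(t-1)\rfloor$. The result is a sequential random binning code in which $S$ has total rate $H_Q(S)-\eta$.

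Lemma 3, with $T=S$, $Q'=Q$ and $\gamma=1$, gives $E_{\pi'}\le D(Q\|P)$. Only $(d+\eta)\Delta+O(1)$ bits are deleted during $[n-\Delta,n]$. So Lemma 4 gives
$$E_\pi\le D(Q\|P)+d+\eta=E_{\rm blk}+\eta .$$
Letting $\eta\to0$ completes the proof of Theorem 3.

## VII. Streaming Slepian-Wolf coding without side information

This section proves Theorem 5. The source has a very rare state that each encoder confuses with a much more common one. Since the code must work well after the common states, the encoders can do little to react to the rare state.

### A. The source and its block exponent

Let $k=L^2$ and $R_x=R_y=k+L$. At each time draw independent uniform $k$-bit strings $U$ and $V$, and independently draw a state from the following table. The symbol $\varnothing$ is a blank.

| State | Probability | $X$ | $Y$ |
|---|---|---|---|
| normal | $1-2/L-2^{-2L}$ | $U$ | $(U,V)$ |
| both | $1/L$ | $(U,V)$ | $(U,V)$ |
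| neither | $1/L$ | $\varnothing$ | $\varnothing$ |
| rare | $2^{-2L}$ | $(U,V)$ | $\varnothing$ |

Conditioning on the state gives
$$H_P(X,Y)\ge2k-2L,\qquad H_P(Y|X)\ge k-3L .\tag{9}$$

Let $Q$ be supported within the support of $P$, and let $q$ be its probability of the rare state. We bound its three entropies.

- The support has at most $2^{2k+2}$ points, so $H_Q(X,Y)\le2k+2$.
- Given $X$, there are at most $2^k$ values of $Y$, so $H_Q(Y|X)\le k$.
- Given $Y$, at most two states are possible. Given $Y$ and a state other than the rare one, $X$ is determined. So $H_Q(X|Y)\le1+2kq$.

Data processing also gives $D(Q\|P)\ge2Lq-1$. By (1), $E_{xy}(1)\ge2L-2$, $E_{y|x}(1)\ge L$, and
$$E_{x|y}(1/L)\ge\min_q\Big[2Lq-1+\frac{k+L-1-2kq}{L}\Big]=L-\frac1L .$$
Hence $E_{\rm blk}\ge L-1$. By concavity each $E_S'(0)$ is positive, so the rates are interior.

### B. An upper bound for every streaming code

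Take any code whose exponent is strictly greater than some $E>0$. For a large integer $B$, put
$$\Delta_1=\lceil(B\log L)/E\rceil,\qquad\Delta_2=\lceil2LB/E\rceil .$$
By (3), we can choose $n=n(B)>B+\Delta_2$ so that, as $B\to\infty$,
$$L^{B}P_e(n,\Delta_1)\to0,\qquad2^{2LB}P_e(n,\Delta_2)\to0 .\tag{10}$$
Define the intervals
$$\mathcal I=(n-\Delta_2-B,\ n-\Delta_2],\qquad\mathcal J=(n-\Delta_2,\ n],\qquad\mathcal J'=(n-\Delta_2,\ n-\Delta_1].$$
Let $C$ consist of $\omega$ and the source letters before $\mathcal I$. Let $A=(U_i,V_i)_{i\in\mathcal I}$, a uniform string of $2kB$ bits. The variables $C$, $A$ and $Z_{\mathcal J}$ are independent.

We run three experiments with the same $C$, $A$ and $Z_{\mathcal J}$. In them, the states on $\mathcal I$ are forced to be all *both*, all *neither*, or all *rare*. Each experiment has the law of the true source conditioned on an event. These events have probabilities $L^{-B}$, $L^{-B}$ and $2^{-2LB}$.

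By (10), the decoder at time $n$ recovers $Z_{\mathcal J'}$ in the first two experiments, and $A$ in the third, with probability tending to one. All three intervals have length $O(B)$, so each use of Fano's inequality below costs $o(B)$.

Let $M_x$ be the bits that encoder $x$ sends during $\mathcal J$ after seeing $A$ on $\mathcal I$. This is a function of $(C,A,X_{\mathcal J})$, and it is the same in the *both* and *rare* experiments.

Let $M_y$ be the bits that encoder $y$ sends during $\mathcal J$ after seeing blanks on $\mathcal I$. This is a function of $(C,Y_{\mathcal J})$, and it is the same in the *neither* and *rare* experiments.

*The experiment "both".* The decoder's input is determined by $C$, $A$, $M_x$, and the at most $\Delta_2(k+L)+c$ bits that encoder $y$ sends during $\mathcal J$. Therefore
$$H(M_x\mid C,A)\ge(\Delta_2-\Delta_1)H_P(X,Y)-\Delta_2(k+L)-o(B).\tag{11}$$

*The experiment "neither".* The decoder's input is determined by $C$, $X_{\mathcal J}$ and $M_y$. Therefore
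$$H(M_y\mid C,X_{\mathcal J})\ge(\Delta_2-\Delta_1)H_P(Y|X)-o(B).\tag{12}$$

*The experiment "rare".* Since $M_x$ is a function of $(C,A,X_{\mathcal J})$, and $A$ is independent of $(C,X_{\mathcal J},M_y)$,
$$\begin{aligned}H(M_x,M_y\mid C,A)&\ge H(M_x\mid C,A)+H(M_y\mid C,A,X_{\mathcal J})\\&=H(M_x\mid C,A)+H(M_y\mid C,X_{\mathcal J}).\end{aligned}$$
We also have $H(M_x,M_y\mid C)\le2\Delta_2(k+L)+2c$. With (9), (11) and (12), this gives
$$\begin{aligned}I(A;M_x,M_y\mid C)&\le3\Delta_2(k+L)-(\Delta_2-\Delta_1)(3k-5L)+o(B)\\&\le8L\Delta_2+3k\Delta_1+o(B).\end{aligned}$$

In this experiment, the bits of encoder $y$ during $\mathcal I$ are determined by $C$. So the decoder recovers $A$ from $C$, $M_x$, $M_y$, and the at most $B(k+L)+c$ bits that encoder $x$ sends during $\mathcal I$. Hence
$$2kB\le B(k+L)+8L\Delta_2+3k\Delta_1+o(B).$$
Divide by $B$, let $B\to\infty$, and use $k=L^2$:
$$L^2-L\le\frac{16L^2+3L^2\log L}{E}.$$
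This is the bound of Theorem 5. ∎

For example, $L=64$ gives $E_{\rm blk}\ge63$ and $E^*<35$.

## VIII. Future Directions

### A. General sources

We have not determined $E^*$ for general sources, where encoders can partly detect the dominant error event. Theorem 5 also uses large alphabets and a distribution with zeros. We do not know whether two binary sources without side information can have $E^*<E_{\rm blk}$.

### B. Encoders that know the delay

Such encoders lose at most a factor of two against $E_{\rm blk}$. Our upper bounds use several delays at once, so they do not decide whether any loss is necessary in that setting.

### C. Individual error probabilities

We have treated only the joint error probability. The exponents in [2] for a single stream rest on the same pairwise comparisons, and a statistic like $\Phi_\ell$ may improve them as well.

## Appendix: Proof of Lemma 1

Restricting an ordered family to two nested sets shows that $E_{\rm seq}\le F_{S,T}$.

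For the reverse inequality, let $e=\min_{S\subseteq T}F_{S,T}$. By concavity, and because $F_{S,S}\ge e$, the set $\{\rho\in[0,1]:E_S(\rho)\ge e\}$ is a nonempty interval $[\alpha_S,\beta_S]$. For $S\subseteq T$, the inequality $F_{S,T}\ge e$ implies $\alpha_T\le\beta_S$. So
$$\rho_S=\max_{T\supseteq S}\alpha_T$$
lies in $[\alpha_S,\beta_S]$. This family is ordered, and hence $E_{\rm seq}\ge e$.

Next suppose that $(S,T)$ has a crossing $\rho_0$. Taking $\rho=\sigma=\rho_0$ gives $F_{S,T}\ge E_S(\rho_0)$. Now let $\rho\le\sigma$ be arbitrary. If $\rho\le\rho_0$, then $E_T(\rho)\le E_T(\rho_0)$ by concavity and (5). Otherwise $\sigma>\rho_0$, and in the same way $E_S(\sigma)\le E_S(\rho_0)$. Thus $F_{S,T}=E_S(\rho_0)$.

Finally, $F_{S,T}\le\min\{\max E_S,\max E_T\}$ always holds. We show that strict inequality produces a crossing.

Let $a$ be the largest maximizer of $E_S$ and $b$ the smallest maximizer of $E_T$. Strict inequality forces $a<b$, since otherwise $(\rho,\sigma)=(b,a)$ would be allowed. On $(a,b)$ we then have $E_S'<0<E_T'$.

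Since $\min\{E_S(a),E_T(a)\}\le F_{S,T}<E_S(a)$, we have $E_T(a)<E_S(a)$. Similarly $E_S(b)<E_T(b)$. So the two functions are equal at some point of $(a,b)$, and that point is a crossing. ∎

## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inform. Theory*, vol. 19, pp. 471–480, 1973.

[2] C. Chang, S. C. Draper, and A. Sahai, "Lossless coding for distributed streaming sources," arXiv:cs/0610144, 2006. Journal version: S. C. Draper, C. Chang, and A. Sahai, *IEEE Trans. Inform. Theory*, vol. 60, 2014. Theorem numbers refer to the 2006 version.

[3] R. G. Gallager, "Source coding with side information and universal coding," MIT, Tech. Rep. LIDS-P-937, 1976.

[4] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Akadémiai Kiadó, 1981.

[5] M. S. Pinsker, "Bounds on the probability and of the number of correctable errors for nonblock codes," *Problemy Peredachi Informatsii*, vol. 3, no. 4, 1967.

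[6] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138, 2006.

[7] C. Chang and A. Sahai, "The price of ignorance: The impact of side-information on delay for lossless source-coding," arXiv:0712.0873, 2007.

[8] L. Zhou, V. Y. F. Tan, and M. Motani, "Achievable moderate deviations asymptotics for streaming compression of correlated sources," arXiv:1604.07151, 2016.

[9] L. Zhou, V. Y. F. Tan, and M. Motani, "On error exponents and moderate deviations for lossless streaming compression of correlated sources," arXiv:1507.03190, 2015.
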